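# An orthogonality proof of convergence for limited memory MM-GKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization-minimization generalized Krylov subspace method (MM-GKS) computes edge-preserving reconstructions by solving reweighted least squares problems on small search spaces. Pasha, de Sturler, and Kilmer recently proved that, for their limited memory variant, the gradient of the smoothed functional tends to zero. Their proof, like the standard proofs for related methods, compares each iterate with a trial steepest descent step on a quadratic majorant.

We show that this comparison is unnecessary. The theorem follows from testing the projected normal equations with two vectors, the update and the gradient. The proof needs no trial point, step length, or expansion of a majorant, and it uses no result from the literature. The same argument shows that restarted MM-GKS converges to the minimum with its original search direction.

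**Key words.** majorization-minimization, generalized Krylov subspace, limited memory, restarting, regularization

## 1. Introduction

In this paper, we give a short, self-contained convergence proof for limited memory methods in edge-preserving image reconstruction. Given a forward operator $A\in\mathbb R^{m\times n}$, noisy data $d\in\mathbb R^m$, and a regularization matrix $\Psi\in\mathbb R^{p\times n}$, these methods minimize

$$
\mathcal J(x)=\tfrac12\|Ax-d\|^2+\lambda\sum_{j=1}^p\phi_\epsilon\big((\Psi x)_j\big),\qquad \phi_\epsilon(t)=\sqrt{t^2+\epsilon^2}. \tag{1.1}
$$

Throughout, $\lambda>0$ and $\epsilon>0$ are fixed, $\|\cdot\|$ is the Euclidean or spectral norm, and arithmetic is exact.

MM-GKS [6, 8] approximates the minimizer from a search space that gains one vector per iteration, which makes long runs expensive. Buccini and Reichel [1] limit the storage by restarting. Pasha, de Sturler, and Kilmer [9] instead compress the space periodically, always keeping the current iterate and the current gradient. Their main theorem states that the iterates of this method, LM-MM-GKS, satisfy $\nabla\mathcal J(x_k)\to0$.

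The proof in [9, Section 6] takes the properties of a quadratic tangent majorant from [8], performs an exact line search on that majorant, and bounds the resulting decrease. Related subspace methods were studied earlier by Chouzenoux, Idier, and Moussaoui [2]. For strongly convex functionals, Chouzenoux and Pesquet [3, Proposition 1] prove convergence under the same condition on the search space, also by an exact line search. The shortest earlier argument we know uses a fixed trial step instead; see Lange, Won, Landeros, and Zhou [7, Proposition 2.8]. It is stated for the full space, but carries over to search spaces that contain the iterate and the gradient.

Our proof looks only at the iterates that the algorithm computes. It combines two known devices. The first is the Pythagorean identity for consecutive reweighted least squares solutions, used by Daubechies, DeVore, Fornasier, and Güntürk [5, Lemma 5.1] and in [3, Appendix A.2]. The second is that two orthogonal vectors are both small if their difference is small. This is applied to successive gradients in the classical analysis of steepest descent [4, Chapter 8]. We apply it to the gradient and the residual of the normal equations.

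We make two contributions.

1. We prove the theorem of [9] at full strength without the trial step, and so without the machinery needed to choose and evaluate that step.
2. We use the same argument to prove convergence of restarted MM-GKS, whose search spaces need not contain the gradient. In [9, Section 1], such a proof was considered unavailable without changing the search direction.

Section 2 describes the iteration, and Section 3 contains the proof. Section 4 treats restarting, and we conclude in Section 5.

## 2. Background

### 2.1. The minimization step

Given an iterate $x_k$, define

$$
P_k=\operatorname{diag}\Big(\phi_\epsilon\big((\Psi x_k)_j\big)^{-1/2}\Big),\qquad
M_k=\begin{bmatrix}A\\ \sqrt\lambda\,P_k\Psi\end{bmatrix},\qquad
\hat d=\begin{bmatrix}d\\0\end{bmatrix}.
$$

Since $\phi_\epsilon\ge\epsilon$, we have $\|M_k\|^2\le\mu:=\|A\|^2+(\lambda/\epsilon)\|\Psi\|^2$. The next iterate is a least squares solution over a linear subspace $\mathcal S_k\subseteq\mathbb R^n$, the search space:

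$$
x_{k+1}\in\arg\min_{x\in\mathcal S_k}\|M_kx-\hat d\|. \tag{2.1}
$$

If there are several minimizers, any one may be taken. We write the misfits before and after the step as

$$
e_k=M_kx_k-\hat d,\qquad f_k=M_kx_{k+1}-\hat d .
$$

Differentiating (1.1) gives the first relation below, and the second is the normal equations for (2.1):

$$
g_k:=\nabla\mathcal J(x_k)=M_k^Te_k,\qquad\quad r_{k+1}:=M_k^Tf_k\ \perp\ \mathcal S_k. \tag{2.2}
$$

### 2.2. The search spaces

The methods differ only in the choice of $\mathcal S_k$. Standard MM-GKS uses $\mathcal S_{k+1}=\mathcal S_k+\operatorname{span}\{r_{k+1}\}$. The restarted method does the same, but periodically replaces the search space by the span of the current iterate.

LM-MM-GKS uses $\mathcal S_{k+1}=\mathcal S_k+\operatorname{span}\{g_{k+1}\}$ when it expands the space. When it initializes or compresses the space, it explicitly inserts the current iterate and gradient [9, Algorithms 3.1–3.3]. Numbering its steps consecutively, we therefore have

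$$
x_k\in\mathcal S_k\quad\text{and}\quad g_k\in\mathcal S_k\qquad\text{for all }k\ge1. \tag{2.3}
$$

We use nothing else about the method.

## 3. Convergence Proof

Each of the two inclusions in (2.3) is used once.

**Lemma 3.1.** *If $x_k\in\mathcal S_k$, then $\|e_k-f_k\|^2\le2\big(\mathcal J(x_k)-\mathcal J(x_{k+1})\big)$.*

*Proof.* By (2.2), $(e_k-f_k)^Tf_k=(x_k-x_{k+1})^Tr_{k+1}=0$. Hence, with $\sigma_j=\phi_\epsilon((\Psi x_k)_j)$ and $\tau_j=\phi_\epsilon((\Psi x_{k+1})_j)$,

$$
\|e_k-f_k\|^2=\|e_k\|^2-\|f_k\|^2=\|Ax_k-d\|^2-\|Ax_{k+1}-d\|^2+\lambda\sum_j\frac{\sigma_j^2-\tau_j^2}{\sigma_j}. \tag{3.1}
$$

Each summand is at most $2(\sigma_j-\tau_j)$, the difference being $(\sigma_j-\tau_j)^2/\sigma_j$. ∎

**Theorem 3.2** ([9, Section 6]). *Let the iterates be given by (2.1), with search spaces that satisfy (2.3). Then $\lim_{k\to\infty}\nabla\mathcal J(x_k)=0$.*

*Proof.* Since $g_k\in\mathcal S_k$ is orthogonal to $r_{k+1}$,

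$$
\|g_k\|^2\le\|g_k-r_{k+1}\|^2=\|M_k^T(e_k-f_k)\|^2\le2\mu\big(\mathcal J(x_k)-\mathcal J(x_{k+1})\big). \tag{3.2}
$$

Summing and using $\mathcal J\ge0$ gives $\sum_{k\ge1}\|g_k\|^2\le2\mu\,\mathcal J(x_1)$. ∎

This completes the proof of the main theorem. It places no condition on the dimension of $\mathcal S_k$, the compression rule, or the null spaces of $A$ and $\Psi$. With $\sup_k\|M_k\|^2$ in place of $\mu$, (3.2) also gives the decrease per step of [9, Lemma 6.1], with the same constant.

**Remark 1 (comparison).** The fixed-step proof [7] forms a surrogate, verifies that it majorizes $\mathcal J$ and is tangent to it, and bounds it by a quadratic expansion. It then chooses a step length from the curvature bound, evaluates the expansion at the trial point, and compares that point with $x_{k+1}$. The proofs in [3, 9] also compute and estimate an optimal step length.

Here, the expansion, the step length, and the trial point are replaced by the first inequality in (3.2). The constant $\mu$ enters no construction and only has to be finite. The fixed-step proof is already short, so relative to it the saving is one construction and only a few lines.

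All that remains of majorization is the scalar inequality that ends the proof of Lemma 3.1. Some such property of the weights is necessary. For example, take $n=m=p=1$, $A=\Psi=\lambda=\epsilon=1$, and $d=6$, with penalty $\phi_\epsilon^4/4$ and weight $P_k^2=\phi_\epsilon(x_k)^2$. On the full space, the iteration is $x_{k+1}=6/(2+x_k^2)$. It cycles between the nonstationary points $1$ and $2$, although (2.2) and (2.3) hold and the $M_k$ are bounded.

**Remark 2 (other exponents).** For $0<q\le2$, use the penalty $\phi_\epsilon^q/q$ and the weights $P_k^2=\operatorname{diag}(\sigma_j^{q-2})$. Then (2.2) still holds, and $\mu=\|A\|^2+\lambda\epsilon^{q-2}\|\Psi\|^2$. Concavity of $t\mapsto t^{q/2}$ bounds the summands in (3.1):

$$
\sigma_j^{q-2}(\sigma_j^2-\tau_j^2)\le\tfrac2q(\sigma_j^q-\tau_j^q).
$$

So Lemma 3.1 and Theorem 3.2 hold as stated, including in the nonconvex case $q<1$.

For the functional (1.1), convergence to the minimum follows in the usual way.

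**Corollary 3.3.** *Under the assumptions of Theorem 3.2, $\mathcal J(x_k)\to\min\mathcal J$. If $\mathcal N:=\mathcal N(A)\cap\mathcal N(\Psi)=\{0\}$, then $x_k$ converges to the unique minimizer.*

*Proof.* Let $y_k$ be the orthogonal projection of $x_k$ onto $\mathcal N^\perp$. Both $\mathcal J$ and $\nabla\mathcal J$ take the same values at $y_k$ and $x_k$. On $\mathcal N^\perp$, the map $y\mapsto(Ay,\Psi y)$ is injective, so $\mathcal J$ is strictly convex there and has bounded sublevel sets. By Lemma 3.1, $\mathcal J(y_k)\le\mathcal J(x_1)$, so the $y_k$ are bounded. Every limit point is stationary by Theorem 3.2, and hence equals the unique minimizer in $\mathcal N^\perp$. Thus $y_k$ converges to this minimizer, which gives both claims. ∎

## 4. Convergence of restarted MM-GKS

In (3.2), only the first inequality uses $g_k\in\mathcal S_k$. We now show that the original direction $r_k$ serves equally well for (1.1), and that it need not be present at every step.

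**Theorem 4.1.** *Let the iterates be given by (2.1), with $x_k\in\mathcal S_k$ for all $k\ge1$. Suppose that, for some $N$, every $N$ consecutive indices include an index $k\ge2$ with*

$$
g_k\in\mathcal S_k\quad\text{or}\quad r_k\in\mathcal S_k. \tag{4.1}
$$

*Then $\nabla\mathcal J(x_k)\to0$, and the conclusions of Corollary 3.3 hold.*

*Proof.* Keeping the term dropped in the proof of Lemma 3.1, we have

$$
\|e_k-f_k\|^2+\lambda\sum_j\frac{(\sigma_j-\tau_j)^2}{\sigma_j}=2\big(\mathcal J(x_k)-\mathcal J(x_{k+1})\big).
$$

As before, $\|g_k-r_{k+1}\|^2$ is at most $\mu$ times the first term on the left. Next, $g_{k+1}-r_{k+1}=\lambda\Psi^Tv$, where

$$
v_j=\Big(\frac1{\tau_j}-\frac1{\sigma_j}\Big)(\Psi x_{k+1})_j .
$$

Since $|(\Psi x_{k+1})_j|\le\tau_j$ and $\sigma_j\ge\epsilon$, we have $v_j^2\le(\sigma_j-\tau_j)^2/(\epsilon\sigma_j)$. So $\|g_{k+1}-r_{k+1}\|^2$ is at most $\mu$ times the second term, and

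$$
\|g_k-r_{k+1}\|^2+\|r_{k+1}-g_{k+1}\|^2\le2\mu\big(\mathcal J(x_k)-\mathcal J(x_{k+1})\big).
$$

The right-hand side is summable. Therefore, the differences of consecutive terms of the sequence

$$
g_1,\ r_2,\ g_2,\ r_3,\ g_3,\ \dots \tag{4.2}
$$

tend to zero.

If $k$ satisfies (4.1), then $r_{k+1}$ is orthogonal to $g_k$ or to $r_k$, so

$$
\|r_{k+1}\|\le\max\big\{\|r_{k+1}-g_k\|,\ \|r_{k+1}-r_k\|\big\}.
$$

Hence $r_{k+1}\to0$ along these indices. Every term of (4.2) lies within $2N$ places of such an $r_{k+1}$, so the whole sequence tends to zero. The proof of Corollary 3.3 uses only this fact and Lemma 3.1. ∎

Restarted MM-GKS, as described in Section 2.2, has $x_k\in\mathcal S_k$ at every step and $r_k\in\mathcal S_k$ at every step that is not a restart. Provided that no two consecutive steps are restarts, Theorem 4.1 applies with $N=2$. The change of search direction in [9, Section 3.2] is therefore not needed for convergence, although it may affect the speed.

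## 5. Conclusions and future work

The convergence of LM-MM-GKS follows from the orthogonality of the normal equations residual to the search space. Orthogonality to the update bounds the change in the misfit by the decrease of the functional, and orthogonality to the gradient bounds the gradient by the change in the misfit. The same reasoning proves convergence of restarted MM-GKS. As in [9], the regularization parameter is fixed. Convergence when it is selected during the iteration is left for future work.
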